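# Limits of recursive inertia tests for the enclosure of index-1 saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract** Recursive inertia tests use interval Schur complements to decide whether a box can contain an index-1 saddle point. We determine how far they can be improved by the choice of pivots. Consider symmetric $n\times n$ matrices whose eigenvalues have moduli in $[1,\kappa]$, where $n$ is large and $2\le\kappa\le2^{n/\ln^2n}$. For tests with principal pivots of order at most two and no preconditioning, the largest interval radius at which a conclusion can be guaranteed is $\exp(-\Theta(\sqrt{n\ln\kappa}))$. We construct matrices, of any index up to $n/100$, that impose this limit on all pivot orders simultaneously. An $O(n^3)$ test with Bunch–Parlett pivoting attains it, up to the constant in the exponent. Already for $\kappa=2$, pivot blocks of order $o(n)$ cannot guarantee an inverse polynomial radius.

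**Keywords** Global optimization · Transition states · Interval matrix · Inertia · Pivoting · Random matrices

## 1 Introduction

The problem studied here arises in the search for transition states (TSs), the nondegenerate critical points of a function at which the Hessian has one negative eigenvalue. An interval matrix encloses the Hessians over a box. We wish to certify that all its members are positive definite, that all are nonsingular of index 1, or that all have index at least 2. How narrow must the intervals be for a given test to succeed?

Nerantzis and Adjiman [10] proposed five tests for use within branch-and-bound. The fastest in their experiments, with up to six variables, were the recursive inertia test RecIn and its extension xRecIn. These adapt Cottle's elimination scheme [3] to intervals, and are related to the convexity test of Meyer and Swartz [8] and the interval Cholesky method of Alefeld and Mayer [1]. In [10], a test is called $\epsilon$-complete if it is conclusive on all sufficiently small interval perturbations of each nonsingular matrix. The size of $\epsilon$ is not estimated there.

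Interval elimination is known to be fragile. Reichmann [12] showed that it can break down on a nonsingular interval matrix. Wongwises [15] observed exponential overestimation experimentally, and Rump [13, Sect. 10.1] explains it through the absolute values of the multipliers. This effect differs from the growth of the scalar entries, for which see Shah and Urschel [14]. These works leave open whether a good pivot order can prevent severe overestimation on well-conditioned symmetric matrices. We know of no earlier superpolynomial bound that covers every order on such matrices.

We show that a good order helps, but only to a limited extent. Suppose the eigenvalues of the midpoint have moduli in $[1,\kappa]$. The Rohn test of [10] then succeeds at every radius below $1/n$. Taking the first admissible pivot can require radius $e^{-\Omega(n)}$, even for $\kappa=2$. For large $n$ and $2\le\kappa\le2^{n/\ln^2n}$, the best choice of principal $1\times1$ and $2\times2$ pivots has worst-case radius

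$$\exp\big(-\Theta(\sqrt{n\ln\kappa})\big).$$

The negative half of this result allows unlimited effort in choosing the pivots and optimal interval enclosures at every step. It applies to the detection of convex areas, of index-1 areas and of areas of higher index.

Section 2 fixes the notation, and Sect. 3 defines the class of tests. The hard matrices are constructed in Sect. 4 and the matching test in Sect. 5. Section 6 combines the two bounds, and Sect. 7 concludes. The Appendix contains two explicit examples, one of which shows that xRecIn, as specified in [10], is not $\epsilon$-complete.

## 2 Preliminaries

As in [10], square brackets denote intervals, a symmetric interval matrix stands for the set of its symmetric members, and arithmetic is exact. An interval matrix is nonsingular if all its members are. Its members then have the same inertia, since they form a connected set. The index of a scalar symmetric matrix is its number of negative eigenvalues.

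**Definition 2.1** (*Conditioned matrices*) The class $\mathcal C(n,\kappa)$ consists of the real symmetric $n\times n$ matrices whose eigenvalues all have moduli in $[1,\kappa]$. For $\delta\ge0$, the interval matrix $[C]_\delta$ has entries $[c_{ij}-\delta,c_{ij}+\delta]$.

**Definition 2.2** (*Multipliers*) Let $A$ be symmetric with a nonsingular principal submatrix $A_{PP}$. For $i\notin P$, the multipliers $\mu_{ip}$, $p\in P$, are the entries of $A_{iP}A_{PP}^{-1}$. The Schur complement $A/P$ has entries $a_{ij}-\sum_{p\in P}\mu_{ip}a_{pj}$ for $i,j\notin P$.

By Haynsworth's theorem [6], the inertia of $A$ is the sum of those of $A_{PP}$ and $A/P$. We also need two facts about Gaussian matrices, meaning matrices with independent standard normal entries.

**Theorem 2.3** (Davidson and Szarek [4, Theorem II.13]) *Let $Y$ be a $p\times q$ Gaussian matrix with $p\ge q$, and let $t>0$. For its extreme singular values, each of the events*

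$$s_{\max}(Y)\ge\sqrt p+\sqrt q+t,\qquad s_{\min}(Y)\le\sqrt p-\sqrt q-t$$

*has probability at most $e^{-t^2/2}$.*

**Theorem 2.4** (Bartlett, see [9, Theorem 3.2.14]) *Let $Y$ be an $n\times N$ Gaussian matrix with $N\ge n$. The entries of the lower triangular Cholesky factor of $YY^T$ are independent, and those below the diagonal are standard normal.*

## 3 Recursive tests

### 3.1 The completeness radius

**Definition 3.1** (*Run*) A step on a symmetric interval matrix $[A]$ selects a nonempty set $P$ for which $[A]_{PP}$ is nonsingular and records the inertia of this pivot block. It then replaces $[A]$ by any symmetric interval matrix containing $A/P$ for all $A\in[A]$. An *$s$-run* is a sequence of steps with $|P|\le s$. It is *conclusive* if it records at least two negative eigenvalues or eliminates every index.

RecIn and the interval Cholesky method produce 1-runs. The xRecIn test also replaces diagonal intervals by endpoints, so it falls outside the definition and is treated separately in the Appendix.

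**Definition 3.2** (*Completeness radius*) Let $r_s(C)$ be the supremum of the $\delta$ for which $[C]_\delta$ has a conclusive $s$-run, or zero if there is none. Set

$$r_s(n,\kappa)=\inf_{C\in\mathcal C(n,\kappa)}r_s(C).$$

### 3.2 Growth of the widths

If the input contains $C$, every interval matrix in a run contains the corresponding Schur complement of $C$. We call this the *exact* matrix. From now on, $\mu_{ip}$ denotes its multiplier at the step that eliminates $p$.

The first inequality below is a block version of the mechanism described in [13, Sect. 10.1].

**Lemma 3.3** *Let $C\in\mathcal C(n,\kappa)$ have a positive definite leading $k\times k$ submatrix. Let $[M]$ contain $C$ and have all off-diagonal widths at least $2\delta$. Suppose a run on $[M]$ eliminates consecutive blocks in the natural order, and eliminates $j$ in a block contained in $\{1,\dots,k\}$.*

*For each $i$ eliminated at an earlier step than $j$, let $\omega_i$ be the width of entry $(i,j)$ just before $i$ is eliminated. Then*

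$$2\delta+\sum_p|\mu_{ip}|\,\omega_p\ \le\ \omega_i\ <\ 2\kappa,\tag{1}$$

*where $p$ ranges over the indices eliminated at earlier steps than $i$.*

*Proof* Consider a step with block $P$ that precedes the elimination of $i$. Let the entries $(i,j)$ and $(p,j)$, $p\in P$, vary over their intervals, together with their mirror images. Keep all other entries exact. The new $(i,j)$ entry is $a_{ij}-\sum_{p\in P}\mu_{ip}a_{pj}$, so its interval gains at least $\sum_{p\in P}|\mu_{ip}|\omega_p$ in width. Summing over the steps proves the first inequality.

Up to and including the block of $j$, all exact pivot blocks are positive definite. The exact diagonal entries therefore remain at most $\kappa$.

Suppose $\omega_i\ge2\kappa$, and let $P$ be the block of $i$. At that step, choose $A$ exact except that $|a_{ij}|=|a_{ji}|\ge\kappa$. The Cauchy–Schwarz inequality gives

$$(A/P)_{jj}=a_{jj}-A_{jP}A_{PP}^{-1}A_{Pj}\le a_{jj}-a_{ij}^2/a_{ii}\le0.$$

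A step whose exact pivot block is positive definite cannot raise the lower endpoint of a diagonal interval, as is seen by varying that entry alone. The pivot block of $j$ thus contains a matrix with a nonpositive diagonal entry. It also contains a positive definite matrix, and hence a singular one. This contradicts Definition 3.1. □

## 4 Matrices that defeat every pivot order

By Lemma 3.3, we need many long chains of sufficiently large multipliers in every order. We use a product of $m$ well-conditioned random matrices. Its condition number is exponential in $m$, while the random contributions to a multiplier add up to a standard deviation of order at least $\sqrt{m/n}$, in geometric mean. We show that any fixed order avoids this effect with probability at most $n^{-2n}$.

### 4.1 Construction

Fix integers $n\ge2$, $m$, $\nu$ and $b$ satisfying

$$1\le m\le\frac n{\ln^2n},\qquad0\le\nu\le\frac n{100},\qquad1600\sqrt{\frac nm}\le b\le\frac n{800}.\tag{2}$$

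These conditions imply $b\ge1600\ln n$ and $n>10^6$. Put $k=\lfloor n/100\rfloor$.

Let $Y_1,\dots,Y_m$ be $n\times144n$ Gaussian matrices and $H$ an $n\times\nu$ Gaussian matrix, all independent. Let $\Pi$ be the orthogonal projector onto the range of $H$, with $\Pi=0$ if $\nu=0$. Define

$$W_h=\frac{Y_hY_h^T}{100n},\qquad X=W_1^{1/2}\cdots W_m^{1/2},\qquad K=I-2\Pi,\qquad C=XKX^T.\tag{3}$$

Let $\Omega$ be the event that every $W_h$ has its eigenvalues in $[1,2]$ and every principal $k\times k$ submatrix of $C$ is positive definite.

**Lemma 4.1** *On $\Omega$, the matrix $C$ belongs to $\mathcal C(n,2^m)$ and has index $\nu$. Moreover,*

$$\Pr(\Omega^c)\le2me^{-n/2}+2e^{-n/200}.$$

*Proof* On $\Omega$, the singular values of $X$ lie in $[1,2^{m/2}]$. The matrix $K$ is orthogonal and, almost surely, has index $\nu$. This gives the first assertion.

Apply Theorem 2.3 with $t=\sqrt n$. Except with probability $2e^{-n/2}$, the singular values of $Y_h$ lie in $[10\sqrt n,14\sqrt n]$, and the eigenvalues of $W_h$ lie in $[1,1.96]$.

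For the principal submatrices we may assume $\nu\ge1$. Condition on $X$. For a set $S$ of $k$ indices, let the columns of $V_S$ be an orthonormal basis of $X^T\operatorname{span}\{e_i:i\in S\}$. Then $V_S^TH$ is Gaussian, and Theorem 2.3 gives

$$\Pr\big(s_{\max}(V_S^TH)\ge0.55\sqrt n\big)\le e^{-0.06125n},\qquad\Pr\big(s_{\min}(H)\le0.8\sqrt n\big)\le e^{-n/200}.$$

There are at most $(100e)^{n/100}\le e^{0.0561n}$ sets $S$. Hence, except with probability $2e^{-n/200}$, every unit vector $y$ in the range of any $V_S$ satisfies

$$\|\Pi y\|_2\le\frac{\|H^Ty\|_2}{s_{\min}(H)}\le\frac{0.55}{0.8}<\frac1{\sqrt2}.$$

Thus $y^TKy>0$, which proves that every $C_{SS}$ is positive definite. □

### 4.2 The multipliers of a fixed ordering

An *ordering* is a permutation of the indices together with a division into consecutive blocks of size at most $b$. There are at most $2^nn!\le n^n$ orderings.

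Fix an ordering and label the indices by their positions. Set $J=\lfloor n/(400b)\rfloor$. By (2),

$$J\ge\frac n{800b},\qquad(2J+3)b\le k,\qquad Jb^2\ge2n\ln n.\tag{4}$$

Define groups of indices and a set of pairs by

$$G_r=\{2rb+1,\dots,(2r+1)b\}\quad(0\le r\le J),\qquad E=\bigcup_{r=1}^JG_r\times G_{r-1}.$$

No pivot block meets two groups. When the leading $k\times k$ submatrix is positive definite, the multipliers $\mu_{ip}$, $(i,p)\in E$, are therefore defined. Let $\gamma$ be the geometric mean of their $Jb^2$ absolute values, and put $\tau=\sqrt{m/(200n)}$.

**Lemma 4.2** *For each fixed ordering,*

$$\Pr\Big(\Omega\ \text{ and }\ \gamma^J\le2^{-m/2}(\tau/30)^J\Big)\le e^{-Jb^2}.$$

*Proof* We first triangularize the product, a device familiar from the study of Lyapunov exponents (cf. [11]). Let $Q_0$ be the permutation matrix of the ordering. Recursively, let $T_h$ be the lower triangular Cholesky factor of $Q_{h-1}W_hQ_{h-1}^T$, and set $Q_h=T_h^{-1}Q_{h-1}W_h^{1/2}$. Each $Q_h$ is orthogonal, and

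$$Q_0CQ_0^T=(T_1\cdots T_m)K'(T_1\cdots T_m)^T,\qquad K'=Q_mKQ_m^T.$$

The laws of $W_h$ and $K$ are invariant under orthogonal conjugation, and $Q_{h-1}$ depends only on $W_1,\dots,W_{h-1}$. Consequently $T_1,\dots,T_m,K'$ are independent. By Theorem 2.4, all entries $t^{(h)}_{ip}$ of the $T_h$ are independent, and those with $i>p$ are centred normal with variance $1/(100n)$.

Let $\mathcal F$ be the $\sigma$-field generated by $K'$ and the diagonals of the $T_h$. Let $\Omega'\in\mathcal F$ be the event that these diagonal entries all lie in $[1,\sqrt2]$ and that the leading $k\times k$ submatrix of $K'$ is positive definite. Then $\Omega\subseteq\Omega'$. Indeed, the squared diagonal entries of a Cholesky factor lie between the extreme eigenvalues of the factored matrix, and $T_1\cdots T_m$ is lower triangular.

Condition on $\mathcal F$, assume $\Omega'$, and restrict all matrices to their first $k$ indices. The Cholesky factor of the permuted $C$ is then $Z=T_1\cdots T_mR$, where $R$ is that of $K'$.

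Call $i-p$ the *depth* of position $(i,p)$. An entry of $Z$ depends only on $R$ and on entries of the $T_h$ of no greater depth. If $P$ is the block of $p$, the multiplier row of $i$ is $Z_{iP}Z_{PP}^{-1}$. Hence

$$\mu_{ip}=\frac{z_{ip}}{z_{pp}}+\sum_{q\in P,\ q>p}z_{iq}(Z_{PP}^{-1})_{qp}.$$

The sum involves only entries of $Z$ of depth less than $i-p$, because $(Z_{PP}^{-1})_{qp}$ depends only on rows and columns $p,\dots,q$. Write $D_i^{(h)}=t_{ii}^{(1)}\cdots t_{ii}^{(h)}$, with $D_i^{(0)}=1$. Expanding $z_{ip}$ gives

$$\mu_{ip}=\sum_{h=1}^m\frac{D_i^{(h-1)}}{D_p^{(h)}}\,t_{ip}^{(h)}+\eta_{ip},\tag{5}$$

where $\eta_{ip}$ is determined by $\mathcal F$ and the entries of the $T_h$ of depth less than $i-p$.

Thus, given $\mathcal F$ and all entries of smaller depth, the multipliers of any one depth are independent normal variables. Their standard deviations $v_{ip}$ depend only on $\mathcal F$. Put

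$$g_i=\Big(\prod_{h=1}^mD_i^{(h-1)}\Big)^{1/m}\in[1,2^{m/2}].$$

Since $D_p^{(h)}\le\sqrt2D_p^{(h-1)}$, the arithmetic–geometric mean inequality yields

$$v_{ip}^2=\frac1{100n}\sum_{h=1}^m\bigg(\frac{D_i^{(h-1)}}{D_p^{(h)}}\bigg)^2\ge\tau^2\frac{g_i^2}{g_p^2}.$$

In the product over $E$, the factors $g_i$ from $G_1,\dots,G_{J-1}$ cancel. Therefore

$$\prod_Ev_{ip}\ge\tau^{Jb^2}2^{-mb^2/2}.\tag{6}$$

A normal variable $\xi$ with standard deviation $v$ has density at most $1/(2v)$, whatever its mean. Hence

$$\mathbb E|\xi|^{-1/2}\le v^{-1/2}\int_0^\infty\min(1,t^{-2})\,dt=2v^{-1/2}.$$

Apply this to (5), integrating out the entries in order of decreasing depth. With (6), we obtain on $\Omega'$

$$\mathbb E\big[\gamma^{-Jb^2/2}\mid\mathcal F\big]\le\prod_E2v_{ip}^{-1/2}\le2^{Jb^2}\tau^{-Jb^2/2}2^{mb^2/4}.$$

By Markov's inequality, the probability in the statement is at most $(2/\sqrt{30})^{Jb^2}\le e^{-Jb^2}$. □

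### 4.3 Failure of all runs

**Theorem 4.3** (Every pivot order) *Assume (2), and set*

$$\delta_*=2^{3m/2}\Big(\frac b{425}\sqrt{\frac mn}\Big)^{-n/(800b)}.$$

*With probability at least $1-3e^{-n/200}$, the matrix (3) belongs to $\mathcal C(n,2^m)$, has index $\nu$, and has the following property. If $[M]$ contains $C$ and has all off-diagonal widths at least $2\delta_*$, then every $b$-run on $[M]$ eliminates fewer than $n/100$ indices and records no negative eigenvalue. In particular, no $b$-run is conclusive.*

*Proof* Use Lemmas 4.1 and 4.2, the last inequality of (4), and a union bound over the orderings. Except with probability

$$2me^{-n/2}+2e^{-n/200}+n^{-n}\le3e^{-n/200},$$

the event $\Omega$ holds and $\gamma^J>2^{-m/2}(\tau/30)^J$ for every ordering. Fix such a $C$.

Suppose a $b$-run eliminates at least $j=(2J+2)b+1$ indices. Extend its blocks by singletons to an ordering, and relabel. By (4), the block of $j$ lies within $\{1,\dots,k\}$, so Lemma 3.3 applies with $\kappa=2^m$.

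Let $w_r$ be the geometric mean of the $\omega_p$ over $G_r$. Then $w_0\ge2\delta_*$. For $i\in G_r$ with $r\ge1$, inequality (1) gives

$$\omega_i\ge\sum_{p\in G_{r-1}}|\mu_{ip}|\omega_p\ge b\,w_{r-1}\prod_{p\in G_{r-1}}|\mu_{ip}|^{1/b}.$$

Take geometric means over $i$ and iterate. Since $30\sqrt{200}<425$, we obtain

$$w_J\ge2\delta_*(b\gamma)^J\ge2\delta_*\,2^{-m/2}\Big(\frac b{425}\sqrt{\frac mn}\Big)^J\ge2\cdot2^m.$$

The last step uses (4) and the fact that the base exceeds one. This contradicts the upper bound in (1).

Every run therefore eliminates fewer than $j\le k$ indices. On $\Omega$, all its pivot blocks are positive definite. □

## 5 A pivoted inertia test

We choose the pivots by applying the Bunch–Parlett rule [2], with threshold $1/2$, to the midpoint matrix. We call the resulting test pRecIn.

**Algorithm 1** The pRecIn test: $O(n^3)$

1. Set $[A]=[M]$, let $A$ be its midpoint, and set $neg=0$.
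2. Let $a=\max_{i,j}|a_{ij}|$. If $\max_i|a_{ii}|\ge a/2$, take $P=\{p\}$ with $|a_{pp}|$ maximal. Otherwise take $P=\{p,q\}$ with $|a_{pq}|=a$.
3. If the interval evaluation of $\det[A]_{PP}$ contains zero, return "inconclusive".
4. Add the index of $A_{PP}$ to $neg$. If $neg\ge2$, return "index at least 2".
5. For $i,j\notin P$, replace $[a_{ij}]$ by the range of $a_{ij}-A_{iP}A_{PP}^{-1}A_{Pj}$, with all $(|P|+1)^2$ arguments varying independently over their intervals. Delete the indices in $P$ and replace $A$ by $A/P$.
6. If indices remain, go to step 2. Otherwise return "nonsingular of index $neg$".

For $|P|=1$, step 5 is ordinary interval evaluation. For $|P|=2$, the expression is a ratio of two determinants and is monotone in each of its nine arguments, so its range is found at the vertices. The test produces a 2-run in $O(n^3)$ operations.

To analyse it, consider the scalar elimination of $C\in\mathcal C(n,\kappa)$ under this rule, stopped at the second negative eigenvalue or when no index remains. The inverse of each Schur complement $A$ is a principal submatrix of $C^{-1}$. Every column of $A$ therefore has Euclidean norm at least 1, and $a\ge n^{-1/2}$.

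A $2\times2$ pivot has determinant at most $-3a^2/4$, and its adjugate has absolute row sums at most $3a/2$. Thus both kinds of pivot satisfy

$$\|A_{PP}^{-1}\|_\infty\le2/a\le2\sqrt n,\qquad\sum_{p\in P}|\mu_{ip}|\le2|P|\le4.\tag{7}$$

Give each index an initial *weight* $u_i=1$. At each step, update the remaining weights by

$$u_i'=u_i+\sum_{p\in P}|\mu_{ip}|u_p.$$

Using (7) alone gives an exponential estimate of the classical kind for triangular matrices [7]. We improve it by using the fact that large multipliers force the pivots to decrease.

**Lemma 5.1** *Let $\Lambda=\exp\sqrt{3n\ln(50e\kappa)}$. Before every step, all weights are at most $U=45n^2\Lambda^2$.*

*Proof* Call a maximal sequence of positive $1\times1$ pivots a *stretch*. Every other step records one negative eigenvalue. There are therefore at most two stretches, and at most one other step can precede the final step.

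By (7), a single step multiplies the largest weight, and also $a$, by at most 5. Positive pivots do not increase any diagonal entry, so the pivots in a stretch are nonincreasing.

At each positive pivot before the first negative eigenvalue we have $a\le2\kappa$. Hence $a\le10\kappa$ just before the step recording that eigenvalue, and $a\le50\kappa$ just after it. All pivots in a stretch are thus at most $50\kappa$.

It suffices to show that a stretch multiplies the largest weight by at most $3n\Lambda$. Scale its initial weights to be at most 1. Label its pivot indices $1,\dots,q$ and its pivots $d_1\ge\dots\ge d_q>0$. The diagonal entry $(i,i)$ is at most $d_r$ when pivot $r$ is chosen, and later equals $d_i$. Therefore

$$\sum_{p=r}^{i-1}\mu_{ip}^2d_p\le d_r-d_i\qquad(1\le r<i\le q).\tag{8}$$

Put $\Delta_p=\max(d_p,1)$. For $\theta>0$, define $U_1=1$ and

$$U_{p+1}=U_p\Big(1+\frac{\theta\Delta_p}{d_p}+\frac{d_p-d_{p+1}}{4\theta\Delta_p}\Big).$$

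We claim that the weight of $i$ at its elimination is at most $U_i$. The positive sequence $U_p/\Delta_p$ is nondecreasing, so (8) and summation by parts give

$$\sum_{p<i}\mu_{ip}^2d_p\frac{U_p}{\Delta_p}\le\sum_{p<i}(d_p-d_{p+1})\frac{U_p}{\Delta_p}.$$

Also $|\mu_{ip}|\le\theta\Delta_p/d_p+\mu_{ip}^2d_p/(4\theta\Delta_p)$. The claim follows by induction:

$$u_i\le1+\sum_{p<i}|\mu_{ip}|U_p\le1+\sum_{p<i}(U_{p+1}-U_p)=U_i.$$

Next consider the indices $p<q$ with $d_p<1$, if there are any. The trace is at most $n$ before the first of them, and at least $-n$ before pivot $q$. Eliminating $p$ lowers the trace by $\sum_ia_{ip}^2/d_p\ge1/d_p$. Their reciprocals $1/d_p$ thus sum to at most $2n$, and $\sum_{p<q}\Delta_p/d_p\le3n$. Consequently

$$\ln U_q\le3\theta n+\frac1{4\theta}\int_0^{50\kappa}\frac{dx}{\max(x,1)}=3\theta n+\frac{\ln(50e\kappa)}{4\theta}.$$

The minimizing $\theta$ gives $U_q\le\Lambda$. Finally, (7) bounds every other weight by $1+2q\Lambda\le3n\Lambda$. □

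**Theorem 5.2** (Pivoted test) *For all $n\ge1$, $\kappa\ge1$ and $C\in\mathcal C(n,\kappa)$, pRecIn is conclusive on every symmetric interval matrix with midpoint $C$ and radii at most*

$$\delta=10^{-5}n^{-6}\exp\big(-7\sqrt{n\ln(140\kappa)}\big).$$

*In particular, pRecIn is $\epsilon$-complete.*

*Proof* The stated value satisfies $\delta\le1/(24n^{3/2}U^2)$. We show by induction that, after $t$ steps, every point of $[a_{ij}]$ is within $\rho u_iu_j$ of the exact entry, where $\rho=\delta(1+1/n)^t\le3\delta$. This holds for $t=0$.

Let $B$ be the next exact pivot block. Let $F$ be any perturbation of it allowed by the intervals, symmetric or not. Then

$$\|F\|_\infty\le2\rho U^2\le\frac1{4n^{3/2}}.$$

By (7), $B+F$ is nonsingular and $\|(B+F)^{-1}\|_\infty\le4\sqrt n$. Interval evaluation of the determinant gives its exact range over these matrices, since each argument occurs once. The test therefore passes step 3.

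In step 5, let $\varepsilon$, $x$ and $y$ be the perturbations of $a_{ij}$, the row $A_{iP}$ and the column $A_{Pj}$. Write $\mu_i,\mu_j$ for the exact multiplier rows. Block row and column operations with these multipliers show that the Schur complement entry changes by

$$\big(\varepsilon-\mu_iy-x\mu_j^T+\mu_iF\mu_j^T\big)-(x-\mu_iF)(B+F)^{-1}(y-F\mu_j^T).$$

The first bracket has modulus at most $\rho u_i'u_j'$. The entries of the two outer factors in the second term are bounded by $\rho u_i'U$ and $\rho u_j'U$. The total change is thus at most

$$\rho u_i'u_j'\big(1+8\sqrt n\,\rho U^2\big)\le\rho(1+1/n)u_i'u_j'.$$

This completes the induction.

The test is invariant under positive scaling, and all sufficiently small symmetric perturbations of a nonsingular matrix lie in one scaled class $\mathcal C(n,\kappa)$. This gives $\epsilon$-completeness. □

## 6 Completeness of the tests

**Theorem 6.1** (Optimal radius) *There are absolute constants $c_1,c_2>0$ and $n_0$ such that, for*

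$$n\ge n_0,\qquad2\le\kappa\le2^{n/\ln^2n},\qquad2\le s\le\sqrt{n/\ln\kappa},$$

*we have*

$$\exp\big(-c_1\sqrt{n\ln\kappa}\big)\le r_s(n,\kappa)\le\exp\big(-c_2\sqrt{n\ln\kappa}\big).\tag{9}$$

*Moreover, for each integer $0\le\nu\le n/100$ there is a $C\in\mathcal C(n,\kappa)$ of index $\nu$ with the following property. No interval matrix that contains $C$ and has all off-diagonal widths at least $2\exp(-c_2\sqrt{n\ln\kappa})$ admits a conclusive $s$-run.*

*Proof* The left inequality follows from Theorem 5.2.

For the rest, take $m=\lfloor\log_2\kappa\rfloor$ and $b=\lceil1600\sqrt{n/m}\rceil$. Then $b\ge s$, and (2) holds for large $n$. Since $1600/425>e$, Theorem 4.3 applies with

$$\ln\delta_*\le\frac32m\ln2-\frac{\sqrt{nm}}{800\cdot1601}.$$

As $m\le\sqrt{nm}/\ln n$, the first term is negligible for large $n$, uniformly in $m$. Finally, $m\ge\frac12\ln\kappa$. □

Much larger blocks still leave a superpolynomial gap to the Rohn test.

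**Corollary 6.2** *If $s=s(n)=o(n)$, then $n^\alpha r_s(n,2)\to0$ for every fixed $\alpha$.*

*Proof* Apply Theorem 4.3 with $m=1$ and $b=\max(s,\lceil n^{3/4}\rceil)$. For large $n$ it gives

$$r_s(n,2)\le2^{3/2}\big(n^{1/4}/425\big)^{-n/(800b)},$$

and $n/b\to\infty$. □

For comparison, the Rohn test with Gerschgorin bounds encloses each eigenvalue of $[C]_\delta$ within $n\delta$ of the corresponding eigenvalue of $C$. It is therefore conclusive throughout $\mathcal C(n,\kappa)$ when $\delta<1/n$. Table 1 collects the bounds.

**Table 1** Radii at which a conclusion is guaranteed on $\mathcal C(n,\kappa)$

| Test | Radius | Conditions |
|---|---|---|
| Rohn | Every $\delta<1/n$ | All $n,\kappa$ |
| pRecIn | At least $\exp(-c_1\sqrt{n\ln\kappa})$ | $\kappa\ge2$ |
| Any test producing $s$-runs | At most $\exp(-c_2\sqrt{n\ln\kappa})$ | As in Theorem 6.1 |
| RecIn, first admissible pivot | At most $2\cdot1.28^{1-n/64}$, even on positive definite matrices | $\kappa=2$, $n$ a multiple of 64 |
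| xRecIn | No positive radius | $n=3$, $\kappa=2$ |

The gap also occurs for interval Hessians of polynomials.

**Corollary 6.3** *For $n,\kappa,s$ as in Theorem 6.1, there is a cubic $f$ with a TS at the origin and $\nabla^2f(0)\in\mathcal C(n,\kappa)$ for which the following holds. Starting from a unit cube containing the origin, at least $c_2n^{3/2}\sqrt{\ln\kappa}$ midpoint bisections are needed before the interval Hessian of a box containing the origin admits a conclusive $s$-run. For the Rohn test, $O(n\ln n)$ bisections suffice.*

*Proof* Take $C$ of index 1 from Theorem 6.1 and set

$$f(x)=\tfrac12x^TCx+\tfrac16(x_1+\dots+x_n)^3.$$

The second derivatives are $c_{ij}+x_1+\dots+x_n$. Consider a box containing the origin whose side lengths sum to $w$. Its natural interval Hessian is entrywise exact, contains $C$, and has all widths equal to $w$.

A conclusive run requires $w<2\exp(-c_2\sqrt{n\ln\kappa})$. The box then has volume at most

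$$(w/n)^n\le\exp\big(-c_2n^{3/2}\sqrt{\ln\kappa}\big),$$

while each bisection only halves the volume.

The eigenvalue intervals of the Rohn test lie within $nw$ of the eigenvalues of $C$. That test is therefore conclusive after each side has been bisected $\lceil\log_2(2n^2)\rceil$ times. □

## 7 Conclusions

In the range of Theorem 6.1, Bunch–Parlett pivoting gives a recursive inertia test with the best possible worst-case radius, up to the constant in the exponent. Neither a more expensive search for pivots nor a tighter interval enclosure at each step can improve the order of that exponent. An inverse polynomial guarantee requires pivot blocks of linear size or a method outside Definition 3.1. Eigenvalue bounds, preconditioning and directed factorizations [5] all lie outside that definition.

Our constants are poor, and the negative results are asymptotic. They do not conflict with the good performance of RecIn in the low-dimensional experiments of [10]. The sharp constant in (9), and the behaviour for $\kappa>2^{n/\ln^2n}$, remain open.

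## Appendix

### RecIn test example

Suppose RecIn takes the first admissible diagonal entry whenever no negative one is available. Let $n$ be a multiple of 64, and let $S$ be a Hadamard matrix of order 64. Let $L$ be block lower bidiagonal, with diagonal blocks $I_{64}$ and subdiagonal blocks $S/50$. Since $\|L-I\|_2\le0.16$, the matrix

$$C=LL^T/0.84^2$$

is positive definite and belongs to $\mathcal C(n,2)$.

In a run on $[C]_\delta$, every diagonal interval contains its positive exact value. A skipped interval contains zero and, by the proof of Lemma 3.3, continues to do so. A conclusive run must therefore follow the natural order, and its exact multipliers are the entries of $L$ below the diagonal.

Each row of $S/50$ has absolute sum $1.28$. Applying (1) with $j=k=n$ gives

$$2\delta\cdot1.28^{n/64-1}\le\omega_{n-1}<4.$$

The test is thus inconclusive whenever $\delta\ge2\cdot1.28^{1-n/64}$.

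### xRecIn test example

The xRecIn test is listed as $\epsilon$-complete in [10, Table 1]. For Algorithms 3 and 4 as printed there, a counterexample is

$$C=\begin{bmatrix}0&1&1\\1&0&1\\1&1&0\end{bmatrix},$$

whose eigenvalues are $2,-1,-1$. Take $[C]_\delta$ with any $0<\delta<1/2$.

The subroutine RecIn_U replaces each diagonal interval by its upper endpoint, so its first pivot is $\delta$. In the Schur complement, both diagonal entries have upper endpoint $-g$ and the off-diagonal entry has lower endpoint $-h$, where

$$g=1/\delta-2>0,\qquad h=1/\delta+1+2\delta>g.$$

The second pivot is $-g$, and the third is $-g+h^2/g>0$. Only one negative eigenvalue is recorded.

The subroutine RecIn_L cannot certify two positive eigenvalues, because $C$ has only one. Hence xRecIn is inconclusive for every such $\delta$.
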